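# The Recurrent Neural Tangent Kernel in Continuous Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The Recurrent Neural Tangent Kernel (RNTK) describes an infinitely wide recurrent neural network (RNN). It is applied to time series, which are often samples of a continuous signal. We ask what becomes of it as the sampling rate $T$ grows. A simple RNN is not the discretization of a differential equation, yet we show that its kernel has a continuous-time limit. For erf, tanh and all similar activations, the limit is $\int_0^1\psi^2/\psi(1)^2$, where $\psi$ solves a Schrödinger equation whose potential is built from the squared difference of the two signals. For ReLU, it is given by a different, nonlinear equation. A random initial state, or a length difference of a single sample, changes the boundary condition. With a random initial state, the interpolating RNTK learns every regression function of the signal from noisy labels, with a sample size independent of $T$. For sigmoidal activations, this happens if and only if the input weights have scale $1/T$ and the network is within $O(1/T)$ of the edge of chaos.

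## 1 Introduction

Gradient descent on a very wide network reduces to regression with its neural tangent kernel (NTK) [9]. Alemohammad, Wang, Balestriero and Baraniuk [1] computed this kernel for simple RNNs (see also [18]). Their RNTK accepts inputs of different lengths, allows a random initial hidden state, and performs well on time series.

The length of a time series is often set by the recording device. Sampling a heartbeat twice as fast should not make it harder to classify. For a simple RNN, however, it doubles the number of random nonlinear maps between the start of the signal and the output. With fixed hyperparameters, signal propagation theory predicts a memory of finitely many steps [4], which covers a vanishing fraction of the signal.

***In this paper, we determine the limit of the RNTK as the sampling rate tends to infinity, and what can be learned in that limit.*** We answer three questions.

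***Q: Does the RNTK have a continuous-time limit?*** It does, when the input weights have scale $1/T$ and the recurrence is nearly critical. No skip connection or change of activation is needed. The erf hyperparameters singled out numerically in [1] fit this scaling.

***Q: What remains of unequal lengths and of the random initial state?*** Both become a boundary condition. For a sigmoidal activation at criticality, deleting the first sample of a long sequence divides its similarity to the original by three. A random initial state creates a ridge whose limiting size does not depend on the variance of that state.

***Q: Which hyperparameters let the RNTK learn at every sampling rate?*** For sigmoidal activations and a random initial state, exactly those in the scaling above. They make interpolation consistent for all bounded labels. Any other choice in our range fails on a noiseless linear target.

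Our contributions are the following.

**[C1]** We derive a closed-form limit of the RNTK that is common to all sigmoidal activations (Section 3.1).

**[C2]** We derive the limit for ReLU, including its dependence on the length difference (Section 3.2).

**[C3]** We prove that RNTK interpolation is universally consistent, uniformly in the sampling rate (Section 3.3).

**[C4]** We prove the converse for sigmoidal activations (Section 3.4).

## 2 Background and Related Work

**Notation.** The positive constants $c,C$ may change from line to line and do not depend on $T$ or on the time step. We write $A\asymp B$ for $cB\le A\le CB$. The variable $\xi$ is standard Gaussian.

**The RNTK.** A one-layer RNN of width $n$ with inputs $x_t\in\mathbb R^m$ computes
$$g_t=\tfrac{\sigma_w}{\sqrt n}Wh_{t-1}+\tfrac{\sigma_u}{\sqrt m}Ux_t+\sigma_bb,\qquad h_t=\phi(g_t),$$
and reads a scalar linearly from its last state. The parameters are standard Gaussian. The readout scale only multiplies the kernel, and we set it to $\sigma_w$.

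An *example* is a sequence together with its own initial state, drawn once from $\mathcal N(0,\sigma_h^2I)$, independently of other examples. This agrees with [1] whenever the sequences are distinct.

Let two examples $x,x'$ have lengths $T$ and $T+\tau$, with $\tau\ge0$. Index $x'$ by $1-\tau,\dots,T$, so that the ends are aligned. As $n\to\infty$, a coordinate of the two pre-activations becomes a centered Gaussian pair $(g_t,g_t')$ with variances $q_t,q_t'$ and covariance
$$\Sigma_1=\tfrac{\sigma_u^2}m\langle x_1,x_1'\rangle+\sigma_b^2,\qquad \Sigma_{t+1}=\sigma_w^2\,\mathbb E[\phi(g_t)\phi(g_t')]+\tfrac{\sigma_u^2}m\langle x_{t+1},x_{t+1}'\rangle+\sigma_b^2. \tag{1}$$
When an example is paired with itself, its first step has the additional term $\sigma_w^2\sigma_h^2$. That case gives $q_t$ and $q_t'$. By [1, Theorem 1], the RNTK is
$$\Theta(x,x')=\sigma_w^2\,\mathbb E[\phi(g_T)\phi(g_T')]+\sum_{t=1}^T\Sigma_t\Pi_t,\qquad \Pi_t=\prod_{r=t}^T\chi_r,\qquad \chi_r=\sigma_w^2\,\mathbb E[\phi'(g_r)\phi'(g_r')]. \tag{2}$$
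We call the pair *matched* if it is one example taken twice, or if $\tau=\sigma_h=0$. Otherwise it is *unmatched*.

**The edge of chaos.** An activation is *sigmoidal* if it is odd, bounded, nonconstant, concave on $[0,\infty)$, and has three bounded continuous derivatives. Both erf and tanh qualify. The map $M(q)=\sigma_w^2\,\mathbb E\phi(\sqrt q\xi)^2+\sigma_b^2$ then has a unique fixed point $q_*$ (Appendix A.1). Put
$$\chi=\sigma_w^2\,\mathbb E\phi'(\sqrt{q_*}\xi)^2,\qquad \beta=\sigma_w^2\,\mathbb E\phi''(\sqrt{q_*}\xi)^2 .$$
The curve $\chi=1$ is the edge of chaos [12].

Throughout, $\sigma_h\ge0$ is fixed. The other hyperparameters may depend on $T$, with $\sigma_u>0$ bounded and $(\sigma_w,\sigma_b)$ in a compact subset of $(0,\infty)^2$.

**Related work.** Continuous-time kernels are known for residual architectures, whose updates are Euler steps [6, 11]. For feedforward networks on the edge of chaos, the depth-normalized NTK tends to a kernel with only two values, in ratio $1/3$ for smooth activations [8, 17]. These are the values for $V=0$ and $a=0$ in Theorem 1.

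Tamai et al. [14] study scaling laws of feedforward networks near that edge, including the quadratic and $3/2$-power terms that appear below. Compositional kernels are generating functions of branching processes [10]. In that language, our Riccati equation corresponds to Feller's diffusion limit, and our estimates on reciprocals follow Kolmogorov's survival estimate.

Allen-Zhu and Li [2] and Wang et al. [15] prove generalization bounds for ReLU RNNs whose inputs or input weights shrink with $T$. Their bounds hold at finite width, cover sums of smooth functions of one or a few positions, and grow polynomially or almost polynomially in $T$. We work at infinite width, cover every regression function of a signal, remove the dependence on $T$, and prove a converse.

Random initial states were proposed as a regularizer in [16]. Haas et al. [7] showed that a narrow spike in a kernel lets interpolation imitate ridge regression. Theorem 3 uses this mechanism, with a spike produced by the initial state.

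## 3 The Continuous-Time RNTK

We first derive the limit kernels and then study learning with them. All proofs are in the Appendices.

### 3.1 The Limit for Sigmoidal Activations

For each $T$, take a pair of examples as above, with entries bounded uniformly in $T$. Assume that the pairs are all matched or all unmatched. Define the *potential*
$$V_T(s)=\frac{\beta\,T^2\sigma_u^2}{4m}\,\|x_t-x_t'\|^2,\qquad \frac{t-1}T\le s<\frac tT. \tag{3}$$
We write $V_T\rightharpoonup V$ if $\int_0^sV_T\to\int_0^sV$ for all $s\in[0,1]$.

**Theorem 1.** *Let $\phi$ be sigmoidal, $\sigma_u=O(1/T)$, $T(\chi-1)\to a\in\mathbb R$, and $V_T\rightharpoonup V$. The length difference $\tau$ may depend on $T$ arbitrarily. Then*
$$\frac{\Theta(x,x')}{q_*T}\longrightarrow\frac1{\psi(1)^2}\int_0^1\psi(s)^2\,ds,\qquad\text{where}\quad \psi''=\Big(V+\frac{a^2}4\Big)\psi, \tag{4}$$
*and $\psi\not\equiv0$ satisfies*
$$\psi'(0)=-\tfrac a2\psi(0)\quad\text{for matched pairs},\qquad\qquad \psi(0)=0\quad\text{for unmatched pairs}.$$

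We denote the two limits by $\mathsf K_{\rm R}(V)$ and $\mathsf K_{\rm D}(V)$, for the Robin and Dirichlet conditions.

**Remarks.** The activation enters only through scale factors. The inputs need no regularity, and any bounded sequence of potentials has a convergent subsequence. The Dirichlet limit depends neither on the size of $\sigma_h$ nor on the length or content of the extra prefix of $x'$.

**Example at criticality.** For $a=0$ and constant $V=\mu^2$,
$$\mathsf K_{\rm R}=\frac{\tanh\mu}{2\mu}+\frac1{2\cosh^2\mu},\qquad \mathsf K_{\rm D}=\frac{\coth\mu}{2\mu}-\frac1{2\sinh^2\mu}.$$
At $\mu=0$ the values are $1$ and $1/3$. This has two consequences.

- Let $\sigma_h=0$, and fit one sequence with label $y$. On the same sequence with its first sample deleted, the prediction tends to $y/3$.
- Let $\sigma_h>0$. The normalized Gram matrix of equal-length examples tends to the Gram matrix of $\mathsf K_{\rm D}$ plus $\frac23I$, however small $\sigma_h$ is.

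### 3.2 The Limit for ReLU

At the critical value $\sigma_w=\sqrt2$, the variance of a ReLU network grows linearly in time. The kink of the activation also changes the nonlinear term of the limit.

**Theorem 2.** *Let $\phi=\mathrm{ReLU}$, $\sigma_w=\sqrt2$, $\sigma_b=1$ and $\sigma_u=O(1/T)$, and fix $\tau$. Define $V_T$ by (3) with $\beta=2$, and assume $V_T\rightharpoonup V$. Then*
$$\frac{\Theta(x,x')}{T^2}\longrightarrow\int_0^1s\,\exp\Big(-\frac1\pi\int_s^1\sqrt{2u(r)}\,dr\Big)ds,$$
*where $u\ge0$ solves*
$$u'=\frac{V-u}s-\frac{2\sqrt2}{3\pi}\,u^{3/2}+\frac{\tau^2}{8s^3}\qquad\text{on }(0,1]. \tag{5}$$
*For matched pairs, $u$ is the unique bounded solution. For unmatched pairs, it is the unique solution with $u\asymp s^{-2}$.*

**Remarks.** Let $V=0$. The matched limit is $1/2$. The unmatched solution is $u=\pi^2p^2/(2s^2)$, where $p\ge3/2$ solves
$$p^2(2p-3)=\frac{3\tau^2}{4\pi^2}.$$
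The ratio of the unmatched limit to the matched one is therefore $2/(2+p)$. It equals $4/7$ for a random initial state alone, and has order $\tau^{-2/3}$ for large $\tau$. Thus this ReLU kernel measures a length difference in samples, however short a time those samples span.

### 3.3 Learning at Every Sampling Rate

A signal $x:[0,1)\to\mathbb R^m$ is sampled as $x_t=x((t-1)/T)$ for $1\le t\le T$. A *signal class* $\mathcal X$ is a uniformly bounded set of right-continuous signals whose sample-and-hold approximations converge in $L^2$, uniformly over $\mathcal X$. Hölder balls and balls of bounded variation are examples.

Let $P$ be a distribution of $(x,y)$ with $x\in\mathcal X$ and $y$ bounded, and let $f^*(x)=\mathbb E[y\mid x]$. Given $N$ independent examples $X$ with labels $Y$, kernel gradient flow on the squared loss, started from zero output, converges to the interpolant
$$\hat f(x)=\Theta(x,X)\,\Theta(X,X)^{-1}Y.$$
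Its excess risk on a fresh example is $\mathcal E(N,T)=\mathbb E(\hat f(x)-f^*(x))^2$.

**Theorem 3.** *Let $\sigma_h>0$. Assume either that $\phi$ is sigmoidal and*
$$|\chi-1|=O(1/T),\qquad \sigma_u\asymp1/T, \tag{6}$$
*or that $\phi=\mathrm{ReLU}$, $\sigma_w=\sqrt2$, $\sigma_b=1$ and $\sigma_u\asymp1/T$. Then, for every signal class and every $P$,*
$$\mathcal E(N,T)\to0\qquad\text{as }\min(N,T)\to\infty .$$

**Remarks.** No relation between $N$ and $T$ is required. For a given problem and accuracy, one sample size suffices at all sufficiently high sampling rates. The labels may be noisy, and they are fitted exactly.

### 3.4 Necessity of the Scaling

**Theorem 4.** *Let $\phi$ be sigmoidal and $\sigma_h>0$, and suppose that (6) fails. There are a signal class and a distribution, with $y\in\{\pm1\}$ equal to a linear functional of $x$, such that*
$$\limsup_{T\to\infty}\mathcal E(N,T)\ge1\qquad\text{for every }N .$$

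**Remarks.** The zero predictor has excess risk $1$ on this problem. Theorems 3 and 4 together show that, within the range fixed in Section 2, condition (6) is necessary and sufficient for learning uniformly in the sampling rate. In particular, no fixed choice of hyperparameters in that range works.

## 4 Comparison with the Sensitivity Experiments

We run no new experiments, but the formulas can be compared with Figure 3 of [1]. That figure plots the sensitivity of the RNTK to each time step at $T=100$. For erf, it is centered on $(\sigma_w,\sigma_u,\sigma_b,\sigma_h)=(1,0.01,0.05,0)$.

**The hyperparameters.** For erf with $\sigma_w=1$,
$$M(q)=\frac2\pi\arcsin\frac{2q}{1+2q}+\sigma_b^2,\qquad \chi=\frac4{\pi\sqrt{1+4q_*}}.$$
The edge of chaos is at $\sigma_b\approx0.0545$. The values used in [1] give $T(\chi-1)\approx0.25$ and $T\sigma_u=1$, in line with (6).

**The profiles.** At $a=0$, one Picard iteration in (4) gives
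$$\mathsf K_{\rm R}(V)=1-\int_0^1(1-s^2)V(s)\,ds+O(\|V\|_\infty^2),$$
$$\mathsf K_{\rm D}(V)=\frac13-\frac13\int_0^1s^2(1-s^2)V(s)\,ds+O(\|V\|_\infty^2).$$
To first order, time $s$ has weight $1-s^2$ when $\sigma_h=0$. When $\sigma_h>0$, its weight is proportional to $s^2(1-s^2)$, which vanishes at both ends and peaks at $s\approx0.71$. These shapes agree qualitatively with the erf curves for the smallest and largest $\sigma_h$ in that figure.

## 5 Conclusions

The kernel of a simple RNN has an explicit continuous-time limit, in which unequal lengths and random initial states act through a boundary condition. For sigmoidal activations with a random initial state, condition (6) is exactly what permits learning at all sampling rates.

Our results concern one layer and give no rate in $N$. We have not proved a converse for ReLU or treated $\sigma_b\to0$. The width tends to infinity before $T$ does, and results for linear recurrences [13] suggest that finite networks must widen with $T$ to follow the limit.

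## A Proofs for Theorems 1 and 2: Convergence of the Kernel

Write $\rho_t=\Sigma_t/\sqrt{q_tq_t'}$ and $w_t=1-\rho_t$. Differential equations are understood in integral form. Both proofs apply along any subsequence of $T$.

### A.1 Preliminaries

Let $\phi$ be sigmoidal. Then $\phi'\ge0$, $\phi'(0)>0$, and $0\le g\phi(g)\phi'(g)\le\phi(g)^2$.

**Variances.** The last inequality gives
$$0\le \frac{qM'(q)}{M(q)}\le1-\frac{\sigma_b^2}{\sup M}\le\theta$$
for a constant $\theta<1$. So $M$ is a contraction in the variable $\log q$ and has a unique fixed point. All variances lie in a compact subset of $(0,\infty)$, and the input perturbs each step by $O(\sigma_u^2)$. Hence
$$|q_t-q_*|+|q_t'-q_*|\le C(\theta^t+\sigma_u^2),\qquad\text{and}\quad |q_t-q_t'|\le C\sigma_u^2\ \text{ for matched pairs}. \tag{7}$$

**Gaussian expectations.** For standard Gaussians $\xi,\xi'$ with correlation $\rho$, put
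$$A_j(q,q',\rho)=\sigma_w^2\,\mathbb E\big[\phi^{(j)}(\sqrt q\xi)\,\phi^{(j)}(\sqrt{q'}\xi')\big].$$
Gaussian integration by parts gives $\partial_\rho A_j=\sqrt{qq'}A_{j+1}$ for $j\le2$. By the Hermite expansion, $A_j(q,q,\cdot)$ is a power series with nonnegative, summable coefficients. Uniformly for $q,q'$ in compact subsets of $(0,\infty)$ and $\rho\in[0,1]$,
$$A_0\ge0,\qquad A_1\asymp1,\qquad A_2(q,q,\rho)\asymp\rho,\qquad |A_3|\le C. \tag{8}$$
The lower bound on $A_1$ holds because $\phi'$ is nonnegative and is positive near zero. The function $A_0$ vanishes at $\rho=0$ and increases. The series $A_2(q,q,\cdot)$ is odd, and its linear coefficient $\sigma_w^2(\mathbb E[\xi\phi''(\sqrt q\xi)])^2$ is positive by concavity.

Polarize the symmetric bilinear form $(F,G)\mapsto\mathbb E[F(\xi)G(\xi')]$. Since $\phi$ and $\phi'$ are Lipschitz, for $j=0,1$ this gives
$$2A_j(q,q',\rho)=A_j(q,q,\rho)+A_j(q',q',\rho)+O((q-q')^2). \tag{9}$$

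**Lemma 1.** *Let $\delta_t=1/t+\delta$ with $\delta\ge0$. Suppose that $0\le v_t\le C$ and*
$$v_{t+1}\le(1+C\delta_t)v_t-cv_t^2+C\delta_t^2 .$$
*Then $v_t\le K\delta_t$, where $K$ depends only on $c$ and $C$.*

*Proof.* Absorbing the cross term gives $v_{t+1}\le v_t-c_1v_t^2+C_1\delta_t^2$. Decrease $c_1$ so that $v-c_1v^2$ increases on $[0,2C]$. Choose $K\ge C$ with $c_1K^2-C_1\ge K$, and use induction. If $K\delta_{t+1}\ge C$, there is nothing to prove. Otherwise $K\delta_t\le2C$, and
$$v_{t+1}\le K\delta_t-K\delta_t^2\le K\delta_t-K/t^2\le K\delta_{t+1}.\qquad\square$$

### A.2 Proof for Theorem 1

**Step 1: the recursion.** For large $T$ the bias dominates the input term in (1), so $\rho_t\in[0,1]$ by (8). Put $e_t=\theta^t+T^{-2}$. Let $d_t=e_t$ for unmatched pairs and $d_t=T^{-2}$ for matched pairs. Define
$$H(q,w)=A_0(q,q,1)-A_0(q,q,1-w).$$
We have $\mathbb E(g_t-g_t')^2=(\sqrt{q_t}-\sqrt{q_t'})^2+2\sqrt{q_tq_t'}\,w_t$. Computing this at time $t+1$ from (1), (7) and (9) gives
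$$2\sqrt{q_{t+1}q_{t+1}'}\,w_{t+1}=H(q_t,w_t)+H(q_t',w_t)+\tfrac{\sigma_u^2}m\|x_{t+1}-x_{t+1}'\|^2+O(d_t^2).$$
By Taylor's formula and (8), for $w\in[0,1]$,
$$H(q,w)=qA_1(q,q,1)\,w-\tfrac12q^2A_2(q,q,1)\,w^2+O(w^3),\qquad H(q,w)\le qA_1(q,q,1)\,w-cw^2 .$$
The coefficients are Lipschitz in $q$. Set $v_t=\frac12q_*\beta w_t$. Then
$$v_{t+1}=\chi v_t-v_t^2+T^{-2}V_T(t/T)+O(e_tv_t+v_t^3+e_tT^{-2}+d_t^2), \tag{10}$$
$$v_{t+1}\le(1+C\theta^t+C/T)v_t-cv_t^2+CT^{-2}+Cd_t^2. \tag{11}$$
Similarly, (9) and the Cauchy–Schwarz inequality give
$$\chi_t=\chi-2v_t+O(e_t+v_t^2),\qquad 0<\chi_t\le\chi+Ce_t. \tag{12}$$

**Step 2: behavior near time zero.** For matched pairs, $v_1=O(T^{-2})$, so (11) gives $v_t\le Ct/T^2$.

For unmatched pairs, (11) and Lemma 1 give $v_t\le C/t$. We also have $q_1\ge\sigma_b^2$, $q_1'\ge\sigma_b^2+c$ and $\Sigma_1=\sigma_b^2+O(T^{-2})$. Thus $v_1\ge c$.

If $\rho_t$ were replaced by $1$ in (1), the result would still be at most $\sqrt{q_{t+1}q_{t+1}'}$, by Cauchy–Schwarz. Therefore
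$$\sqrt{q_{t+1}q_{t+1}'}\,w_{t+1}\ge\sqrt{q_tq_t'}\int_{\rho_t}^1A_1(q_t,q_t',\rho)\,d\rho .$$
The integrand is at least $\max\{c,\,1-C(\theta^t+1/T+w_t)\}$. It follows that
$$1/v_{t+1}\le(1+C\theta^t+C/T)/v_t+C.$$
The product of these multipliers over $t\le T$ is bounded. Hence $v_t\asymp1/t$ for unmatched pairs.

**Step 3: the limit.** Let $u_T$ interpolate the values $u_T(t/T)=Tv_t$ linearly. By Step 2 and (10), these functions are uniformly bounded and uniformly Lipschitz on each interval $[\delta,1]$ with $\delta>0$. On that interval the error in (10) is $O(T^{-3})$. Summing (10) shows that every subsequential limit solves
$$u'=au-u^2+V\qquad\text{on }(0,1]. \tag{13}$$
For matched pairs, $u(0+)=0$, which determines $u$. For unmatched pairs, $u\asymp1/s$. Then $r=1/u$ solves $r'=1-ar-Vr^2$ with $r(0)=0$, which again determines $u$. So $u_T\to u$ locally uniformly.

Normalize the Robin solution of (4) by $\psi(0)=1$ and the Dirichlet solution by $\psi'(0)=1$. Since $V\ge0$, they are at least $e^{-as/2}$ and $s$, respectively. In both cases $a/2+\psi'/\psi$ solves (13) with the required behavior at zero, so it equals $u$.

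By (12), all $\Pi_t$ are bounded by a constant. When $t/T\to s>0$,
$$\Pi_t\to\exp\int_s^1(a-2u)=\frac{\psi(s)^2}{\psi(1)^2},\qquad \frac{\Sigma_t}{q_*}\to1 .$$
The covariances $\Sigma_t$ and the first term of (2) are bounded. Dominated convergence proves (4). $\square$

### A.3 Proof for Theorem 2

Put $\kappa=2\sqrt2/(3\pi)$ and
$$F(w)=\int_0^w\Big(1-\frac{\arccos(1-r)}\pi\Big)dr,\qquad 0\le w\le2.$$
The ReLU formulas [1, Appendix B.5] read
$$2\,\mathbb E[\phi(g_t)\phi(g_t')]=\sqrt{q_tq_t'}\,(1-F(w_t)),\qquad \chi_t=F'(w_t).$$
Since $\sqrt{2r}\le\arccos(1-r)\le\pi\sqrt{r/2}$, the increasing function $F$ satisfies
$$w-\tfrac12w^{3/2}\le F(w)\le w-\kappa w^{3/2},\qquad F(w)=w-(\kappa+o(1))w^{3/2}\ \text{ as }w\to0 .$$
The variances are $q_t=t+2\sigma_h^2+O(t/T^2)$ and $q_t'=t+\tau+2\sigma_h^2+O(t/T^2)$. As before, $w_t\in[0,1]$ for large $T$.

Define the unit vector
$$z_t=q_{t+1}^{-1/2}\big(\sqrt{q_t},\,1,\,\sigma_ux_{t+1}/\sqrt m\big),$$
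define $z_t'$ likewise, and let $\alpha_t=\big(q_tq_t'/(q_{t+1}q_{t+1}')\big)^{1/2}$. Then (1) becomes exactly
$$w_{t+1}=\alpha_tF(w_t)+\tfrac12\|z_t-z_t'\|^2. \tag{14}$$
Expanding the three components gives
$$\alpha_t=1-\frac1t+O(t^{-2}),\qquad \frac12\|z_t-z_t'\|^2=\frac{\tau^2}{8t^3}+\frac{V_T(t/T)}{tT^2}+O(t^{-4}). \tag{15}$$

**Matched pairs.** For one example taken twice, $w_t=0$. If $\tau=\sigma_h=0$, the same expansion gives $\alpha_t\le1-1/(3t)$ and $\|z_t-z_t'\|^2\le C/(tT^2)$. Since $w_1=O(T^{-2})$, induction in (14) gives $w_t\le C/T^2$.

**Unmatched pairs.** Here $w_1\ge c$. The lower bound on $F$ implies $F(w)^{-1/2}\le w^{-1/2}+1$ on $(0,1]$, so
$$w_{t+1}^{-1/2}\le\alpha_t^{-1/2}(w_t^{-1/2}+1).$$
Telescoping gives $\prod_{i=r}^{t-1}\alpha_i^{-1/2}\le C\sqrt{t/r}$. Summing over $r$ yields $w_t^{-1/2}\le Ct$.

Conversely, $w_t\le K/t^2$ for a large constant $K$, by induction. The step is trivial if $K\ge(t+1)^2$. Otherwise $K/t^2\le2$, and
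$$w_{t+1}\le K/t^2-(\kappa K^{3/2}-C)/t^3\le K/(t+1)^2.$$
Thus $w_t\asymp t^{-2}$.

**The limit.** Let $u_T$ interpolate $u_T(t/T)=T^2w_t$. By (14) and (15), the compactness argument of A.2 applies. Every subsequential limit solves (5) and lies in the stated class.

For uniqueness, note that distinct solutions cannot cross, so suppose $u_1>u_2$. If both are bounded, then $s(u_1-u_2)$ is positive, nonincreasing, and tends to zero at $s=0$, which is impossible. If both are comparable to $s^{-2}$, then $\ell=\log(u_1/u_2)$ is positive and bounded, while
$$\ell'\le-\kappa(\sqrt{u_1}-\sqrt{u_2})\le-c\,\ell/s .$$
This forces $\ell(s)\ge\ell(1)s^{-c}$, again a contradiction.

Finally, $0\le\Pi_t\le1$, $|\Sigma_t|\le CT$, and the first term of (2) is $O(T)$. When $t/T\to s>0$, we have $\Sigma_t/T\to s$ and $\Pi_t\to\exp(-\frac1\pi\int_s^1\sqrt{2u})$. Dominated convergence finishes the proof. $\square$

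## B Proof for Theorem 3: Consistency

A symmetric kernel $\Gamma$ is *negative definite* if $\sum a_ia_j\Gamma(x_i,x_j)\le0$ whenever $\sum a_i=0$. A continuous positive semidefinite kernel $k$ on a compact metric space is *universal* if its sections span a dense space of continuous functions. Equivalently, $\iint k\,d\mu\,d\mu>0$ for every nonzero finite signed measure $\mu$. We use two published facts.

- **[3, Chapter 3].** If $\Gamma\ge0$ is negative definite, so is $\sqrt\Gamma$. A negative definite kernel with constant diagonal $\Gamma_0$ has the form $\Gamma_0+\|\Psi(x)-\Psi(x')\|^2$ for a map $\Psi$ into a Hilbert space.
- **[5, Theorem 2.2].** If $\Psi$ is a continuous injection of a compact metric space into a separable Hilbert space, then $\exp(-\|\Psi(x)-\Psi(x')\|^2)$ is universal.

It suffices to consider sequences $N,T\to\infty$ along which the hyperparameters, $T\sigma_u$ and, for sigmoidal $\phi$, $T(\chi-1)$ converge. Divide $\Theta$ by $q_*T$, or by $T^2$ for ReLU. This does not change $\hat f$.

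**Step 1: a continuous kernel plus a ridge.** Let $k_T(x,x')$ be the kernel of two distinct examples carrying the signals $x,x'$. Write the kernel of an example with itself as $k_T(x,x)+\nu_T(x)$.

The kernel $k_T$ is positive semidefinite. To see this, take many examples for each of finitely many signals and average their Gram matrix over blocks. The diagonal excess vanishes in the limit. The same argument shows that the correlation $\rho_t(x,x')$ of distinct examples is positive semidefinite.

The $L^2$ closure $\bar{\mathcal X}$ is compact, because $\mathcal X$ is uniformly approximated by bounded finite-dimensional sets. Suppose that $x^T\to x$ and $x'^T\to x'$ in $L^2$, with $x^T,x'^T\in\mathcal X$. Then $V_T$ converges in $L^1$ to a fixed positive multiple of $\|x(s)-x'(s)\|^2$. By Theorems 1 and 2, $k_T(x^T,x'^T)$ has a limit $k(x,x')$ that depends only on $x,x'$.

Since this holds for all such sequences, $k$ is continuous on $\bar{\mathcal X}^2$ and $k_T\to k$ uniformly on $\mathcal X^2$. The same applies to the solution $u(s;x,x')$, locally uniformly in $s\in(0,1]$. Also $\nu_T\to\nu$ uniformly, for a constant $\nu$. This constant is positive because, at $V=0$, the matched solution is $u=0$ and the unmatched one is positive.

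**Step 2: $k$ is universal.** The kernel $u(s;\cdot,\cdot)$ is a limit of positive multiples of $1-\rho_t$. Hence it is negative definite, and its diagonal is constant. For $0<s<1$, put $\Gamma_s=\int_s^12u$ in the sigmoidal case and $\Gamma_s=\frac1\pi\int_s^1\sqrt{2u}$ for ReLU. Applying the first fact to $\Gamma_s$ gives
$$k(x,x')=\int_0^1\varpi(s)\exp\big(-\|\Psi_s(x)-\Psi_s(x')\|^2\big)\,ds,$$
with $\varpi>0$ and each $\Psi_s$ continuous. The range of $\Psi_s$ is compact, so its closed span is separable.

Let $x\ne x'$ in $L^2$, so that $V\ne0$. The difference $d=u(\cdot;x,x')-u(\cdot;x,x)$ is nonnegative by negative definiteness. By (13) or (5), it solves a linear equation with locally bounded coefficient and source $V$ or $V/s$. Hence $d(1)>0$, and $\Gamma_s(x,x')>\Gamma_s(x,x)$ for every $s<1$.

So each $\Psi_s$ is injective. By the second fact, each kernel under the integral is universal, and therefore so is $k$.

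**Step 3: the interpolation weights.** Let $x^1,\dots,x^N$ be the training signals and $x^0$ the test signal. For large $T$ we have $\nu_T\ge\nu/2$, so the Gram matrix is invertible. Write $\hat f(x^0)=\sum_i\omega_iy_i$. The normal equations show that $\omega$ minimizes
$$\Big\|k_T(\cdot,x^0)-\sum_i\omega_ik_T(\cdot,x^i)\Big\|_T^2+\sum_i\nu_T(x^i)\,\omega_i^2,$$
where $\|\cdot\|_T$ is the reproducing kernel norm of $k_T$. Call the minimum $S$. We claim that $\mathbb ES\to0$.

Given $\delta>0$, partition $\mathcal X$ into $J$ cells within which $\|k_T(\cdot,x)-k_T(\cdot,x')\|_T^2\le\delta$ for all large $T$. Suppose that $n_0$ training signals share the cell of $x^0$. Uniform weights on them, or zero weights if $n_0=0$, give $S\le\delta+C/(n_0+1)$. Conditional on $x^0$ lying in a cell of probability $p$, we have $\mathbb E[1/(n_0+1)]\le1/(Np)$. Thus $\mathbb ES\le\delta+CJ/N$, which proves the claim.

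**Step 4: the risk.** Fix $\varepsilon>0$. By Step 2, some finite combination of sections of $k$, centered in $\mathcal X$, is within $\varepsilon$ of $f^*$ in $L^2(P)$. Replace $k$ by $k_T$ in this combination to obtain $f_T$. For large $T$, we have $\|f_T\|_T\le C_\varepsilon$, and $r=f^*-f_T$ has $L^2(P)$ norm at most $2\varepsilon$. Decompose
$$\hat f(x^0)-f^*(x^0)=\Big[\sum_i\omega_if_T(x^i)-f_T(x^0)\Big]+\sum_i\omega_i\big(y_i-f^*(x^i)\big)+\Big[\sum_i\omega_ir(x^i)-r(x^0)\Big].$$
The square of the first term is at most $C_\varepsilon^2S$. Given the signals, the second term has second moment at most $C\sum\omega_i^2\le CS$.

For the third term, let $G$ be the Gram matrix of all $N+1$ examples, and let $\mathbf r=(r(x^i))_{i=0}^N$. By the standard leave-one-out identity, which follows from block inversion, this term equals
$$-(G^{-1}\mathbf r)_0/(G^{-1})_{00}.$$
Now $1/(G^{-1})_{00}\le G_{00}\le C$ and $G\succeq\frac\nu2I$. By exchangeability, the second moment of this term is at most
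$$\frac C{N+1}\,\mathbb E\|G^{-1}\mathbf r\|^2\le C\varepsilon^2,$$
with $C$ independent of $\varepsilon$. Hence $\limsup\mathcal E(N,T)\le C\varepsilon^2$, and $\varepsilon$ was arbitrary. $\square$

## C Proof for Theorem 4: Necessity

**The problem.** Divide $[0,1)$ into the blocks $I_l=[1-2^{-l},1-2^{-l-1})$, $l\ge0$. Let $\epsilon_l$ be independent uniform signs. The first coordinate of $x$ equals $\eta\epsilon_l$ on $I_l$, and the other coordinates vanish. The label is $y=\epsilon_0$. These signals form a signal class, and $y$ is linear in $x$. Fix $\eta>0$ so small that $\lambda=\sigma_u\eta/\sqrt m$ satisfies $\lambda^2\le\sigma_b^2/2$ for all $T$.

Fix $N$, and let $x^\pm$ be the test signal with $\epsilon_0$ set to $\pm1$. We will find a deterministic subsequence of $T$ along which, almost surely,
$$\Delta:=\hat f(x^+)-\hat f(x^-)\to0. \tag{16}$$
The squared error averaged over $\epsilon_0$ is at least $(1-\Delta/2)^2$. So (16) and Fatou's lemma prove the theorem.

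All examples have the same variances $q_t$, which follow the map $M+\lambda^2$. Let $\tilde\chi$ be the value of $\chi$ at the fixed point of that map. By A.1, $\tilde\chi=\chi+O(\lambda^2)$. Put
$$\gamma=|\log\tilde\chi|,\qquad\Lambda=T(\gamma+\lambda).$$
Since (6) fails, along a subsequence either $\Lambda\to\infty$, or else $T(\chi-1)$ converges and $T\sigma_u\to0$.

In the second case, Theorem 1 applies with $V=0$. The normalized Gram matrix tends to $\mathsf K_{\rm D}(0)\mathbf 1\mathbf 1^\top+\nu I$ with $\nu>0$. The kernel vectors of $x^+$ and $x^-$ have the same limit, so (16) holds. From now on, assume $\Lambda\to\infty$.

**Step 1: the kernel as a function of agreements.** The kernel of two distinct examples is a function $k(z)$ of the products $z_t$ of their signs. By (1), (2) and A.1, it is a power series with nonnegative coefficients that converges on $[-1,1]^T$. On this cube, $\sigma_b^2/2\le\Sigma_t\le q_t$.

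Put $D_t=q_t-\Sigma_t$ and $F_t(D)=H(q_t,D/q_t)$. Then
$$D_1=\sigma_w^2\sigma_h^2+\lambda^2(1-z_1),\qquad D_{t+1}=F_t(D_t)+\lambda^2(1-z_{t+1}),\qquad \chi_t=F_t'(D_t).$$
By (8), $F_t'\asymp1$ and $-F_t''\asymp1$ on $[0,q_t-\sigma_b^2/2]$. Also $F_t(0)=0$ and $F_t'(0)=\tilde\chi\,e^{O(\theta^t)}$. Consequently,
$$\log\frac{F_t'(0)}{F_t'(D)}\asymp D,\qquad \frac1{F_t(D)}-\frac1{F_t'(0)D}\asymp1,\qquad F_t'(D)\le e^{-cD}\,\frac{F_t(D)}D. \tag{17}$$
For $r\ge j$, the chain rule gives $\partial\Sigma_r/\partial z_j=\lambda^2\Pi_j/\Pi_r$. Differentiating (2), we obtain
$$\partial_jk=\lambda^2\Pi_j\Big[T-j+2+\sum_{r=j}^T\frac{-F_r''(D_r)}{F_r'(D_r)}\sum_{t=1}^r\Sigma_t\frac{\Pi_t}{\Pi_r}\Big]\asymp\lambda^2\Pi_j\sum_{r=j}^T\sum_{t=1}^r\frac{\Pi_t}{\Pi_r}. \tag{18}$$

**Step 2: the first block has little effect.** We first show that, for all $z$ and $1\le t\le r\le T+1$,
$$\prod_{i=t}^{r-1}\chi_i\le Ce^{-c\gamma(r-t)}. \tag{19}$$
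If $\tilde\chi\le1$, this follows from $\chi_i\le F_i'(0)$.

If $\tilde\chi>1$, let $D_t^0$ be the solution for $z\equiv1$, continued to time $T+1$. Then $D_t\ge D_t^0$. The second relation in (17) gives
$$1/D_t^0\asymp\sum_{i=0}^{t-1}\tilde\chi^{-i}.$$
Hence $D_t^0\ge c\gamma$, and $D_r^0\le CD_t^0$ for $r\ge t$. The third relation gives
$$\chi_i\le F_i'(D_i^0)\le e^{-c\gamma}D_{i+1}^0/D_i^0,$$
and (19) follows by telescoping.

Now suppose that $z=-1$ on some block $I_l$ with $l\ge1$. We claim that, for large $T$, every step $j$ sampled from $I_0$ satisfies
$$\Pi_j\le Ce^{-c_l\Lambda}, \tag{20}$$
where $c_l>0$. Pass to a further subsequence on which either $\gamma\ge c\lambda$ or $\gamma=o(\lambda)$. In the first case, (20) follows from (19).

In the second case, $T\lambda\to\infty$. On $I_l$ we have $F_t(D)\ge D-o(\lambda)D-CD^2$. Since $F_t$ is increasing, there is a small constant $c'>0$ such that
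$$D_{t+1}\ge\min(D_t,c'\lambda)+\lambda^2$$
throughout the block. After $\lceil c'/\lambda\rceil=o(T)$ steps, $D_t\ge c'\lambda$ for the rest of the block. There $\chi_t\le e^{-c\lambda}$, by (17). The products before and after this stretch are bounded by (19). This proves (20).

Almost surely, each training signal differs from the test signal on some block $I_l$ with $l\ge1$. Integrate (18) over the coordinates in $I_0$, using (19) and (20). This gives a constant $c_*>0$, depending on the signals but not on $T$, such that for large $T$,
$$\max_{i\le N}\big|\Theta(x^+,x^i)-\Theta(x^-,x^i)\big|\le C\lambda^2T^3e^{-c_*\Lambda}. \tag{21}$$

**Step 3: the late blocks have a much larger effect.** Lemma 1 with $\delta=\Lambda/T$ gives $D_t\le C\Lambda/T$ for $t\ge T/2$. By (17), $\chi_t\ge e^{-C\Lambda/T}$ for those $t$. Keep only the terms with $j\le t\le r$ in (18). For a step $j$ sampled from $I_l$ with $l\ge1$, this yields
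$$\partial_jk(0)\ge c\lambda^2(T-j)^2e^{-C_02^{-l}\Lambda},$$
where $C_0$ does not depend on $l$.

Choose $l_0\ge1$ with $C_02^{-l_0}\le c_*/2$. Let $\boldsymbol\epsilon_l\in\{\pm1\}^N$ list the signs of the training signals on $I_l$. Almost surely, every tail of this independent sequence spans $\mathbb R^N$. So $\boldsymbol\epsilon_{l_0},\dots,\boldsymbol\epsilon_{l_1}$ span $\mathbb R^N$ for some finite $l_1$.

Every monomial of $k$ is a positive semidefinite kernel. The diagonal of $\Theta(X,X)$ is at least $k(\mathbf 1)$, since it corresponds to $D_t\equiv0$. Keeping only the linear terms from the blocks $l_0,\dots,l_1$, we obtain, for large $T$,
$$\Theta(X,X)\succeq\sum_{l=l_0}^{l_1}\Big(\sum_{j:\,(j-1)/T\in I_l}\partial_jk(0)\Big)\boldsymbol\epsilon_l\boldsymbol\epsilon_l^\top\succeq c_{**}\,\lambda^2T^3e^{-c_*\Lambda/2}\,I .$$
Here $c_{**}>0$ depends on the signals but not on $T$. Combining this with (21) and $\|Y\|=\sqrt N$ gives
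$$|\Delta|\le\frac{CN}{c_{**}}\,e^{-c_*\Lambda/2}\longrightarrow0 .$$
This proves (16), and with it Theorem 4. $\square$
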